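# Sharing the load in the Gaussian information bottleneck: rigidity at the optimum and a doubly exponential threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that encodes a signal in several noisy readouts may be limited by the information that each readout carries, which we call its load. Galstyan, Tjalma and ten Wolde observed that one optimal solution of the Gaussian information bottleneck loads all components equally. We ask how much further the largest load can be lowered by nonlinear components that are independent given the signal. We consider an $n$-dimensional Gaussian signal with all directions encoded, and $m\ge n$ components. Under exact optimality no improvement is possible, because every component must be equivalent to a linear Gaussian one. For fixed signal statistics, fixed $m>n$ and large encoded information $R$, the least load is then about $R/n$. We construct readouts from arrays of two-state sites that lower it to about $R/m$, at a loss $\varepsilon$ in the objective that is doubly exponentially small in $R$. Our main result is a matching lower bound: the change from $R/n$ to $R/m$ occurs when $\log(1/\varepsilon)$ is of order $e^{2R/n}/R^2$. For $m\ge 2n$ we also determine the intermediate savings, up to multiplicative and additive constants. We apply the results to the prediction of a stochastically driven oscillator.

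## I. Introduction

Cells and neural circuits represent their environment in many readouts at once, each with its own noise and its own limited precision. The information bottleneck method [1] selects representations $z$ of a signal $s$ that best inform about a relevance variable $y$. It constrains only the total encoded information $I(z;s)$ and leaves open how this information is divided among the readouts.

For jointly Gaussian $s$ and $y$, the optimum is attained by noisy linear encoding [2]. In the standard solution the most informative direction gets the least noise, so one component carries more than the others. Galstyan *et al.* [3] showed that non-perpendicular directions with equal, independent noises are just as optimal. They suggested that this alternative may be preferable when the cost of a component grows nonlinearly with its information. Their analysis concerns linear Gaussian components. Is the equal-noise strategy the best way to share the work among all encoders? And if it is, how much relevant information must be given up to do better?

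We answer both questions. The equal-noise strategy cannot be improved at the exact optimum. At high encoding capacity, however, a doubly exponentially small loss permits a large improvement, and we find the order of the exponent.

Several earlier ideas enter the argument. Separately penalized components appear in the parallel bottleneck of Slonim *et al.* [4], and quantized Gaussian bottleneck encoders are studied in Ref. [5]. Our exact result applies Cramér's decomposition theorem [6] to likelihood ratios, in the manner of Le Cam's theory of experiments [7]. The scale $\sqrt{\log(1/\varepsilon)}$ is familiar from Sapogov's stability theorem for Cramér's result and from Maloshevskii's example showing its sharpness (see Ref. [8] for these results and entropic versions). Those results concern a single sum of independent variables. We need to control a whole channel, whose decomposition may change across the signal range. For this we use a version of the positivity principle for zero-free generating functions due to Michelen and Sahasrabudhe [9] and Eremenko and Fryntov [10]. Our construction uses the known factorization of the discrete normal distribution [11, 12]. To our knowledge, the trade-off between load and loss has not been determined before.

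Section II defines the problem, and Sec. III solves it at the exact optimum. Section IV gives the construction and Sec. V the matching lower bound. Section VI treats signal prediction, and Sec. VII discusses the limits of the results. The proofs are in the Appendices.

## II. Problem formulation

After standardization and rotation [3], we may write $s\sim\mathcal N(0,I_n)$ and

$$y_i=\sqrt{1-\lambda_i^2}\,s_i+\lambda_i\omega_i,$$

where $\omega\sim\mathcal N(0,I_n)$ is independent of $s$. We assume $0<\lambda_1\le\dots\le\lambda_n<1$ and measure information in nats. The objective is $\mathcal L=I(z;y)-\gamma I(z;s)$. Throughout we take $0<\gamma<1-\lambda_n^2$, so that all $n$ directions are encoded.

The maximum $\mathcal L^*$ is attained by adding independent Gaussian noise of variance $1/\theta_i$ to each $s_i$ [2, 3]. These precisions and the resulting encoded information are

$$\theta_i=\frac{1-\gamma-\lambda_i^2}{\gamma\lambda_i^2},\qquad R=\frac12\sum_i\log(1+\theta_i).$$

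We write $J=\mathrm{diag}(\theta_1,\dots,\theta_n)$. The high-capacity limit is $\gamma\to0$ with the $\lambda_i$ fixed. In this limit $\theta_i\asymp1/\gamma\asymp e^{2R/n}$, where $\asymp$ means equality up to constant factors.

An *$m$-component encoder* produces $z=(z_1,\dots,z_m)$ from $s$ alone, with the $z_j$ independent given $s$. The components may take values in any standard Borel spaces and may depend on $s$ in any way. The *load* of component $j$ is $I(z_j;s)$, and the *deficit* of the encoder is $\Delta=\mathcal L^*-\mathcal L\ge0$. We study the least peak load,

$$M_m(\gamma,\varepsilon)=\inf\Big\{\max_j I(z_j;s)\;:\;\Delta\le\varepsilon\Big\}.$$

Conditional independence gives $\sum_jI(z_j;s)\ge I(z;s)$. Also, $I(z;s)=R+o(1)$ when $\gamma\le1/2$ and $\Delta/\gamma\to0$ (Appendix A1). Perfect sharing therefore corresponds to a peak load of $R/m$.

## III. Exactly optimal encoding

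We first identify all solutions with zero deficit.

**Result 1.** *An $m$-component encoder has $\Delta=0$ if and only if each $z_j$ has a sufficient statistic for $s$ of the form $W_j^{\rm T}s+\xi_j$, with standard Gaussian noise $\xi_j$ independent of $s$ and $\sum_jW_jW_j^{\rm T}=J$. Every such encoder satisfies*

$$\sum_j\big(e^{2I(z_j;s)}-1\big)\ge\sum_i\theta_i. \tag{1}$$

*For $m\ge n$,*

$$M_m(\gamma,0)=\frac12\log\Big(1+\frac1m\sum_i\theta_i\Big). \tag{2}$$

The proof is in Appendix B. For $m=n$, Eq. (2) is the load of the equal-noise strategy of Ref. [3]. That strategy therefore has the least peak load among all exactly optimal encoders with $n$ components.

Equation (2) also shows that extra components help little. At high capacity, doubling their number saves half a bit per component. For fixed $m\ge n$ the peak load stays at $R/n+O(1)$.

## IV. Nearly optimal encoding

To do better, we make different components responsible for different parts of the signal range. The difficulty is to pass from one component to the next while keeping the decoding distribution $P(s|z)$ almost exactly Gaussian.

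Consider one direction and measure the signal in units of the optimal noise, $x=\sqrt\theta\,s\sim\mathcal N(0,\theta)$. Place two-state sites at the thresholds $t_k=(k-\frac12)h$, $k\in\mathbb Z$. Given $x$, the sites are occupied independently, with

$$P(b_k=1\,|\,x)=\frac1{1+e^{-h(x-t_k)}}. \tag{3}$$

A component responsible for an interval $A$ reports the net count

$$z_A=\sum_{t_k\in A}\big(b_k-\mathbf 1_{k\le0}\big). \tag{4}$$

Suppose the intervals partition the line. The Jacobi triple product then shows that the decoding distribution is the optimal Gaussian, up to a periodic ripple of relative size about $e^{-2\pi^2/h^2}$. This holds wherever the boundaries are placed. Meanwhile, the Fisher information of $z_A$ decays exponentially, at rate $h$, outside $A$. Using one array per direction with $h=2\pi/\sqrt K$ gives the following bounds (Appendix C).

**Result 2.** *Let $\gamma\le1/(3n)$, $\theta_n\ge1$ and $K\ge40$. For every $m$,*

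$$M_m(\gamma,e^{-K})\le\frac Rm+5n+\frac1{4\pi}\sum_i\sqrt{\frac K{\theta_i}}\,\log^2\theta_i. \tag{5}$$

*For $m\ge2n$,*

$$M_m(\gamma,e^{-K})\le5+\max_i\Big[\frac12\log\theta_i-\frac1{13}\min\Big\{2\pi\sqrt{\theta_i/K},\ \log\theta_i\Big\}\Big]. \tag{6}$$

*For two components, as $\gamma\to0$ with the $\lambda_i$ fixed,*

$$M_2\big(\gamma,e^{-\gamma^{-1/4}}\big)\le\frac R2+\frac n2\log2+o(1). \tag{7}$$

In the encoder behind Eq. (6), each component is a single count that responds mainly to either the positive or the negative values of one signal direction.

## V. Limits on load sharing

The construction saves an amount of order $\sqrt{\theta_1/K}$ until the saving becomes comparable to $R$. Our main result shows that no encoder saves more, apart from constants.

**Result 3.** *There are a constant $A_n$, depending only on $n$, and a value $\gamma_0>0$, depending only on $\lambda_1,\dots,\lambda_n$, such that for all $\gamma\le\gamma_0$, $m\ge n$ and $K>0$,*

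$$M_m(\gamma,e^{-K})\ge M_m(\gamma,0)-A_n\Big(1+\sqrt{\theta_1/K}\Big). \tag{8}$$

The proof is in Appendix D. Its idea is that a deficit of $e^{-K}$ forces each component to be close to an exponential family on windows of about $\sqrt K$ noise lengths. The Fisher information of this family can fall by at most a constant factor from one window to the next. Some component is sensitive to the signal at the origin, and the signal range contains only about $\sqrt{\theta_1/K}$ windows. That component cannot switch off quickly enough to shed more load.

Combining the bounds gives the trade-off.

**Result 4.** *Fix $\lambda_1,\dots,\lambda_n$ and $m$, and let $\gamma\to0$.*

*(a) If $m>n$ and $K=K(\gamma)\ge2\log(1/\gamma)$, then*

$$\frac{M_m(\gamma,e^{-K})}{R}\to\begin{cases}1/n&\text{if }\gamma KR^2\to\infty,\\[2pt] 1/m&\text{if }\gamma KR^2\to0.\end{cases}$$

*(b) If $m\ge2n$, the saving $G=M_m(\gamma,0)-M_m(\gamma,e^{-K})$ satisfies, uniformly in $K\ge40$,*

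$$1+G\asymp\min\Big\{1+\frac1{\sqrt{\gamma K}},\ R\Big\}.$$

To see this, recall that $\theta_i\asymp1/\gamma$ and $M_m(\gamma,0)=R/n+O(1)$. In the first case of (a), the correction in Eq. (8) is $o(R)$. In the second case, the correction in Eq. (5) is $o(R)$, and the lower bound $R/m-o(1)$ of Sec. II applies. Part (b) follows from Eqs. (6) and (8) together with $0\le G\le R$.

The results also determine how many components of bounded load are needed. At high capacity, Eq. (8) shows that a number of order $e^{2R/n}$ is necessary when $K\ge1/\gamma$. By Eq. (5), $\lceil R\rceil$ components suffice when $K=1/(\gamma R^4)$.

## VI. Signal prediction problem

The gain can be large even when $m=n$, the case considered in Ref. [3]. For $n=2$, let $I^\dagger$ be the encoded information at which the second direction enters the optimal solution. Then

$$e^{2I^\dagger}=\frac{\lambda_2^2(1-\lambda_1^2)}{\lambda_1^2(1-\lambda_2^2)}=\frac{1+\theta_1}{1+\theta_2},$$

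and Eq. (2) becomes

$$M_2(\gamma,0)=\frac R2+\frac12\log\cosh I^\dagger .$$

Now let $s$ be the position and velocity of a stochastically driven oscillator with damping $\eta$, and let $y$ be the same pair a time $\tau$ later. For short forecast intervals, $\lambda_1^2\sim\eta\tau^3/6$ and $\lambda_2^2\sim2\eta\tau$ [3]. Every exactly optimal pair of readouts thus has a peak load exceeding $R/2$ by at least $\frac12\log(\sqrt3/\tau)+o(1)$, which diverges as $\tau\to0$.

In contrast, for each fixed $\tau$, Eq. (7) brings the excess down to at most one bit in the high-capacity limit. The deficit vanishes faster than every power of $\gamma$.

## VII. Discussion

The degenerate linear solutions of Ref. [3] give the right picture of the exact optimum: nonlinear components with independent noise add nothing to it. The picture changes very close to the optimum. At high capacity, a system can have a doubly exponentially small deficit while its readouts are far from linear and carry much less than Eq. (2) requires. Measured closeness to the information bound is therefore weak evidence for a linear architecture.

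Independence of the noises is essential. With a shared random switch, one component at a time could report the full Gaussian encoding, giving a load of $R/m$ at no deficit. Load is also only one aspect of cost. The arrays in Eq. (3) contain many sites, and we have not charged for them.

We have not determined the sharp constants, or the size of the intermediate savings for $n<m<2n$. It would be interesting to know whether the arrays are optimal in the constant as well as in the order of the exponent.

---

# Supporting information

For measures, $\|\cdot\|$ is the $L^1$ norm. The letters $c$ and $C$ denote positive constants that depend at most on $n$ and may change from line to line.

## Appendix A: The deficit and the decoding distribution

This Appendix shows that a small deficit makes the decoding distribution close to the optimal Gaussian. A finite deficit implies $I(z;s)<\infty$, which we assume below.

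### 1. An identity for the deficit

Set $X_i=\sqrt{1+\theta_i}\,s_i$ and $Y_i=\sqrt{1-\gamma}\,y_i/\lambda_i$. Then

$$Y=\sqrt\gamma\,X+\sqrt{1-\gamma}\,\omega .$$

The isotropy of this map is the aspect-ratio property of Ref. [3]. The map is the Ornstein–Uhlenbeck kernel $P_u$ at time $u=t_\gamma=\frac12\log(1/\gamma)$.

Let $\pi_z$ be the law of $X$ given $z$, and let $D(\pi)$ be the relative entropy of $\pi$ with respect to $\varphi=\mathcal N(0,I)$. Under the optimal Gaussian encoder, both $X$ and $Y$ have unit conditional covariance. Hence

$$\Delta=H(Y|z)-\gamma H(X|z)-(1-\gamma)\tfrac n2\log2\pi e=\mathbb E\big[\gamma D(\pi_z)-D(\pi_zP_{t_\gamma})\big]. \tag{A1}$$

The expression in brackets is unchanged by translating $\pi_z$. So, for any choice of centers $b(z)$,

$$\Delta\le\gamma\,\mathbb E\,\mathrm{KL}\big(\pi_z\,\|\,\mathcal N(b(z),I)\big). \tag{A2}$$

With $d=2(R-I(z;s))/n$, the conditional entropy power inequality and Eq. (A1) give

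$$\Delta\ge\tfrac n2\big[\log(1-\gamma+\gamma e^d)-\gamma d\big].$$

The bracket is convex in $d$ and vanishes with its derivative at $0$. For $\gamma\le\frac12$ and $|d|\le1$, its second derivative is at least $c\gamma$. Thus $\Delta/\gamma\to0$ implies $I(z;s)-R\to0$.

### 2. Closeness to a Gaussian

Let $\delta(\pi)=\frac12\int|\nabla\log(d\pi/d\varphi)|^2d\pi-D(\pi)$ be the deficit in the logarithmic Sobolev inequality. After rescaling, Corollary 1.2 of Ref. [13] states that

$$\delta(\pi)\ge c\inf_{a\in\mathbb R,\,b\in\mathbb R^n}\big\|\sqrt{d\pi/d\varphi}-ae^{b\cdot x}\big\|^2_{L^2(\varphi)}.$$

Normalizing the comparison function at most doubles this distance. The Cauchy–Schwarz inequality then gives

$$\inf_b\|\pi-\mathcal N(b,I)\|^2\le C\delta(\pi). \tag{A3}$$

Write $D_u=\mathbb E D(\pi_zP_u)$. In particular, $D_0=I(z;s)-R+\frac12\sum_i\theta_i$.

**Lemma 1.** *If $\beta>0$, $2\sqrt\beta\le\min(1,t_\gamma)$ and $\Delta\le\gamma\beta$, then*

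$$\mathbb E\inf_b\|\pi_z-\mathcal N(b,I)\|\le C(1+D_0)^{1/2}\beta^{1/4}.$$

*Proof.* De Bruijn's identity gives

$$D_0-e^{2u}D_u=2\int_0^ue^{2u'}\,\mathbb E\,\delta(\pi_zP_{u'})\,du'.$$

This is nondecreasing in $u$ and equals $\Delta/\gamma\le\beta$ at $u=t_\gamma$. Hence some $u\in(0,\sqrt\beta)$ has $\mathbb E\,\delta(\pi_zP_{2u})\le\sqrt\beta$. For this $u$ we also have $D_0-D_u\le\beta+4\sqrt\beta\,D_0$.

By reversibility, $D(\pi)-D(\pi P_u)$ is the relative entropy of $\pi(dx)P_u(x,dx')$ with respect to $(\pi P_u)(dx')P_u(x',dx)$. Taking the $x$ marginals shows that it is at least $\mathrm{KL}(\pi\|\pi P_{2u})$. Pinsker's inequality now gives $\mathbb E\|\pi_z-\pi_zP_{2u}\|^2\le C(1+D_0)\sqrt\beta$. Applying Eq. (A3) to $\pi_zP_{2u}$ finishes the proof. ∎

We now pass to the encoding perspective. Let $x=J^{1/2}s\sim\mathcal N(0,J)$, and let $Q_x=\bigotimes_jQ^j_x$ be the law of $z$ given $x$. The density of $\mathcal N(b(z),I)$, divided by the prior density of $X$, has the form $w(z)e^{T(z)\cdot x-|x|^2/2}$. Let $\mu$ be $w$ times the law of $z$. Computing the distance between the two joint laws in both orders gives

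$$\mathbb E\|Q_x-\nu_x\|=\mathbb E\|\pi_z-\mathcal N(b(z),I)\|,\qquad \nu_x=e^{T\cdot x-|x|^2/2}\mu . \tag{A4}$$

## Appendix B: Exactly optimal encoding

Here we prove Result 1. If $\Delta=0$, letting $\beta\to0$ in Lemma 1 shows that $\pi_z$ is almost surely Gaussian with unit covariance. By Eq. (A4), $Q_x=\nu_x$ for almost every $x$. For any two such points $x$ and $x_0$,

$$\sum_j\log\frac{dQ^j_x}{dQ^j_{x_0}}(z_j)=T\cdot(x-x_0)-\tfrac12\big(|x|^2-|x_0|^2\big).$$

Using $n$ linearly independent differences $x-x_0$, we find $T=\sum_jT_j(z_j)$ for some functions $T_j$. Under $Q_{x_0}$ these summands are independent. The normalization of $\nu_x$ fixes the Laplace transform of their sum and gives $T\sim\mathcal N(x_0,I)$.

Cramér's theorem states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. Applied to all projections, it shows that each $T_j$ is Gaussian, with covariances $B_j$ summing to $I$. Moreover $Q_x^j\propto e^{T_j\cdot(x-x_0)}Q^j_{x_0}$. Hence $T_j$ is sufficient, and given $x$ it is a fixed translate of $\mathcal N(B_jx,B_j)$. This is the claimed form, with $J_j:=W_jW_j^{\rm T}=J^{1/2}B_jJ^{1/2}$. Conversely, components of this form give a Gaussian decoding distribution with covariance $(I+J)^{-1}$, so $\Delta=0$.

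Since $e^{2I(z_j;s)}=\det(I+J_j)\ge1+\mathrm{tr}\,J_j$, we obtain Eq. (1) and the lower bound in Eq. (2). For $m\ge n$, the Schur–Horn theorem [14] provides a symmetric $m\times m$ matrix with constant diagonal and eigenvalues $\theta_1,\dots,\theta_n,0,\dots,0$. Write it as $W^{\rm T}W$ with $WW^{\rm T}=J$. The columns of $W$ attain Eq. (2).

## Appendix C: Arrays of two-state sites

Here we prove Result 2. We take $h=2\pi/\sqrt K\le1$ and $\theta\ge1$.

### 1. The deficit

For each $x$, the Borel–Cantelli lemma shows that Eq. (4) almost surely has finitely many nonzero terms. Put $N=z_{\mathbb R}$, $u=e^{hx}$ and $q=e^{-h^2}$. The probability of a configuration of sites is a factor independent of $x$ times $u^N/Z(x)$, where

$$Z(x)=\prod_{k\ge1}(1+uq^{k-1/2})(1+u^{-1}q^{k-1/2}).$$

The Jacobi triple product states that $Z(x)\prod_{k\ge1}(1-q^k)=\sum_{l\in\mathbb Z}q^{l^2/2}u^l$. By Poisson summation,

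$$Z(x)\propto e^{x^2/2}\vartheta(x),\qquad\vartheta(x)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/h^2}\cos(2\pi lx/h).$$

The statistic $N$ is sufficient, and it is the sum of the counts $z_A$ over any finite partition of the line. The decoding distribution is therefore a Gaussian of the optimal variance, reweighted by $1/\vartheta$.

Reweighting a law by $e^f$ gives a relative entropy $\int_0^1t\,\mathrm{Var}_t(f)\,dt$ with respect to that law, where $\mathrm{Var}_t$ refers to the weight $e^{tf}$. This is at most $(\sup f-\inf f)^2/8$. The range of $\log\vartheta$ is at most $4.1\,e^{-K/2}$. With one independent array per direction, Eq. (A2) gives

$$\Delta\le3n\gamma e^{-K}\le e^{-K}.$$

### 2. The load of one interval

**Lemma 2.** *For every interval $A$ and every $d\ge0$,*

$$I(z_A;x)\le\tfrac12\log\theta-\tfrac12\,\mathbb P\big(\mathrm{dist}(x,A)>d\big)\min\{hd,\log\theta\}+5 .$$

*Proof.* We use a covering bound, as in Ref. [15]. The sites in $A$ form an exponential family in $x$, with Fisher information

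$$F(x)\le h^2\sum_{t_k\in A}e^{-h|x-t_k|}\le\frac{2h^2}{1-e^{-h^2}}e^{-h\,\mathrm{dist}(x,A)}\le4e^{-h\,\mathrm{dist}(x,A)}.$$

Divide the line into the region within distance $d$ of $A$ and the at most two regions outside it. Cut the first with a grid of spacing $w=1$, and the others with spacing $w=\min\{e^{hd/2},\sqrt\theta\}$. Let $U$ be the cell containing $x$.

The relative entropy between the site laws at $x$ and at the midpoint of its cell is at most $\frac12(w/2)^2\sup_UF\le\frac12$. Thus $I(z_A;x)\le H(U)+\frac12$.

To bound $H(U)$, give each cell one third of the mass of its full grid interval under the Laplace density of scale $\sqrt\theta$. These weights sum to at most one, so

$$H(U)\le\mathbb E\Big[\log\frac{6\sqrt\theta}{w}+\frac{|x|+w}{\sqrt\theta}\Big]\le\tfrac12\log\theta-\mathbb E\log w+\log6+2 .$$

The lemma follows. ∎

### 3. Assigning intervals to components

For Eq. (5), divide each direction into $m$ intervals of equal probability. Component $j$ reports the counts of the $j$th interval in all directions. The directions are independent, so their loads add. Take $d=h^{-1}\log\theta$. Then $\mathbb P(\mathrm{dist}(x,A)>d)\ge1-1/m-d/\sqrt\theta$, and Lemma 2 gives

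$$I(z_A;x)\le\frac{\log\theta}{2m}+\frac{\log^2\theta}{2h\sqrt\theta}+5.$$

Summing over directions proves Eq. (5).

For Eq. (6), give each of the $2n$ half-lines its own component and leave any other components constant. Apply Lemma 2 with $d=\sqrt\theta$, for which the probability exceeds $2/13$.

For Eq. (7), take $K=\gamma^{-1/4}$. Give all positive half-lines to one component and all negative ones to the other. In one direction, let $z_+$ be the count for the positive half-line and let $S$ be the sign of $x$. Sufficiency of $N$ and symmetry give

$$I(z_+;x)\le\log2+\tfrac12\big[I(N;x)-I(N;S)\big]+\tfrac12H(z_+\,|\,x<0).$$

Since $P(N|x)\propto e^{-(x-hN)^2/2}$, we have $\mathbb E|hN-x|\le C$, and so $I(N;S)\to\log2$ as $\gamma\to0$. Also $\mathbb E[z_+|x]\le e^{hx}/h^2$, which gives $\mathbb E[z_+|x<0]\le h^{-3}\theta^{-1/2}\to0$. The entropy of a nonnegative integer variable tends to zero with its mean, so the last term vanishes in the limit. The negative half-line is symmetric. Summing over directions and using $I(z;s)=R+o(1)$ proves Eq. (7).

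## Appendix D: The lower bound

Here we prove Result 3. We may assume

$$\sqrt{\theta_1}\le K\le\theta_1 .$$

For smaller $K$, the right side of Eq. (8) is nonpositive once $A_n\ge2$. Larger $K$ follow from the case $K=\theta_1$ by monotonicity, after doubling $A_n$.

Fix an encoder with $\Delta\le e^{-K}$. We call a quantity *negligible* if it is $O(e^{-cK})$. We take $\gamma$ small in a way that depends only on the $\lambda_i$. All estimates are uniform in $m$.

### 1. Good points

Since $\mathcal L^*\ge0$, we have $\gamma I(z;s)\le I(s;y)+1$, and hence $D_0=O(1/\gamma)$. Lemma 1 and Eq. (A4) give $\mathbb E\|Q_x-\nu_x\|\le e^{-K/5}$.

Call $x$ *good* if $\|Q_x-\nu_x\|\le e^{-K/10}$. The remaining points have probability at most $e^{-K/10}$. Put $\rho=\sqrt{\theta_1}\log^2\theta_1$. On the ball $|x|\le4\rho$, the density of $x$ is at least $e^{-o(K)}$. Every point with $|x|\le3\rho$ is therefore within distance $e^{-K/(12n)}$ of a good point.

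### 2. Local exponential families

Let $r=c_0\sqrt K$, where $c_0\in(0,1]$ is chosen below and depends only on $n$. Let $\mathbb D_\ell(p)\subset\mathbb C^n$ be the polydisc of radius $\ell r$ about $p\in\mathbb R^n$, and let $\mathbb B_\ell(p)$ be its real part.

We use the two-constants theorem in the following form. If $F$ is holomorphic with $|F|\le M$ on $\mathbb D_\ell$, and $|F|\le\beta M$ on $\mathbb B_\ell$ with $\beta\le1$, then $|F|\le\beta^cM$ on $\mathbb D_{\ell-1}$. Here $c$ depends only on $n$ and $\ell$. This follows from the one-variable theorem on half-discs, applied to one coordinate at a time.

**Lemma 3.** *For each center $p$ with $|p|\le2\rho$ there are statistics $T_j(z_j)\in\mathbb R^n$ and measures $\mu_j$ such that $\psi_j(\zeta)=\log\int e^{T_j\cdot\zeta}d\mu_j$ is holomorphic on $\mathbb D_7(p)$ and the following hold.*

*(a) On $\mathbb D_7(p)$, the derivatives of $\psi_j$ of order $i=1,2,3$ are $O(r^{2-i})$, and $\mathrm{Re}\,\psi_j(\zeta)\le\psi_j(\mathrm{Re}\,\zeta)$.*

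*(b) The matrix $\sum_j\nabla^2\psi_j(p)-I$ is negligible.*

*(c) For good $x\in\mathbb B_7(p)$, the distance $\|Q_x^j-e^{T_j\cdot x-\psi_j(x)}\mu_j\|$ is negligible.*

*(d) If $\tilde\psi_j$ belongs to a center within distance $r$ of $p$, then $\partial_v^2\psi_j-\partial_v^2\tilde\psi_j$ is negligible on $\mathbb D_4(p)$ for every real unit vector $v$.*

*Proof.* Fix a simplex $\Sigma\supset[-11,11]^n$. Choose good points $x_0,\dots,x_n$ within distance $1$ of the vertices of $p+r\Sigma$. They can be taken from one finite set, so all choices are measurable in $p$. Their barycentric coordinates $\alpha_l(\zeta)$ are at least $c$ on $\mathbb B_{10}(p)$ and bounded on $\mathbb D_{10}(p)$.

Form the weighted geometric means of measures

$$\tau^j_x=\prod_l\big(Q^j_{x_l}\big)^{\alpha_l(x)},$$

defined through densities with respect to any dominating measure. The $\alpha_l$ are affine, so $\tau_x^j=e^{T_j\cdot x}\mu_j$ for some $T_j$ and $\mu_j$. We set $T_j=0$ where one of the densities vanishes. The mass $Z_j(x)$ of $\tau_x^j$ is a Hellinger transform [7]. It extends holomorphically to $\mathbb D_{10}(p)$, and Hölder's inequality gives

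$$|Z_j(\zeta)|\le Z_j(\mathrm{Re}\,\zeta)\le1 . \tag{D1}$$

The product $\tau_x=\bigotimes_j\tau_x^j$ is the geometric mean of the $Q_{x_l}$. The corresponding mean of the $\nu_{x_l}$ is $e^{q(x)}\nu_x$, where

$$q(\zeta)=\tfrac12(\zeta-p)\cdot(\zeta-p)-\tfrac12\sum_l\alpha_l(\zeta)|x_l-p|^2 .$$

We have $|q|\le Cr^2$ on $\mathbb D_{10}(p)$ and $q\le0$ on $\mathbb B_{10}(p)$. Replace the $Q_{x_l}$ by the $\nu_{x_l}$ one at a time, using $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ and Hölder's inequality. For good $x\in\mathbb B_{10}(p)$ this gives

$$\|\tau_x-e^{q(x)}Q_x\|\le e^{-cK}. \tag{D2}$$

Now consider $F=\prod_jZ_j-e^q$. It is bounded by $e^{Cr^2}$ on $\mathbb D_{10}(p)$ and by $e^{-cK}$ at good points. Cauchy's estimate and the spacing of the good points give $|F|\le e^{Cr^2-cK}$ on $\mathbb B_9(p)$. The two-constants theorem gives a bound of the same form on $\mathbb D_8(p)$. The constants so far do not depend on $c_0$. Choosing $c_0$ small, we obtain

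$$\prod_jZ_j=e^q\big(1+O(e^{-cK})\big)\quad\text{on }\mathbb D_8(p). \tag{D3}$$

Equations (D1) and (D3) imply $e^{-Cr^2}\le|Z_j|\le1$. So $\psi_j=\log Z_j$ is holomorphic on $\mathbb D_8(p)$ with $|\mathrm{Re}\,\psi_j|\le Cr^2$. Interior derivative estimates and Eq. (D1) prove (a). Differentiating the logarithm of Eq. (D3) proves (b). Normalizing Eq. (D2) and taking marginals proves (c).

For (d), note that the overlap $\int\sqrt{dQ\,dQ'}$ of two members of the exponential family is

$$\exp\Big[\psi_j\Big(\frac{x+x'}2\Big)-\frac{\psi_j(x)+\psi_j(x')}2\Big].$$

The overlap is $\frac12$-Hölder continuous in the $L^1$ norm. By (c), the families at the two centers therefore have the same overlaps at good points, up to a negligible error. At nearby points these overlaps are bounded below, by (a).

Take $x\in\mathbb B_5(p)$ and $0<t\le1$, and approximate $x\pm tv$ by good points. The second differences of $\psi_j$ and $\tilde\psi_j$ with step $t$ then agree up to $O(e^{-cK})$. By (a), their second derivatives agree up to $O(e^{-cK}/t^2+t)$. Choose $t=e^{-cK/3}$ and apply the two-constants theorem. ∎

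### 3. How fast the Fisher information can fall

The next lemma is an approximate version of the positivity principle of Refs. [9, 10], for a chain of local functions. We prove it with an explicit kernel.

**Lemma 4.** *Let $L\ge10$. For $a\in[-L,L]$, let $g_a$ be holomorphic on $|\zeta-a|<5$, real on the real axis and measurable in $a$. Suppose that*

- *$|g_a''|\le1$;*
- *$|g_a''-g_b''|\le\beta$ on $|\zeta-a|<4$ whenever $|a-b|\le1$;*
- *$V(a):=2g_a(a)-2\,\mathrm{Re}\,g_a(a+i\pi)\ge0$.*

*Then for $|a|,|b|\le L/2$,*

$$g_b''(b)\ge ce^{-3|a-b|}g_a''(a)-C\big(\beta+e^{-L/2}\big).$$

*Proof.* Define

$$\kappa(t)=\tfrac12(t\coth t)''=\frac{t\coth t-1}{\sinh^2t}.$$

On the real line $\kappa(t)\asymp(1+|t|)e^{-2|t|}$, so $\kappa(t-b)\ge ce^{-3|a-b|}\kappa(t-a)$. Since $V\ge0$, it is enough to prove that

$$\pi^2g_b''(b)=\int_{-L}^L\kappa(t-b)V(t)\,dt+O\big(\beta+e^{-L/2}\big). \tag{D4}$$

Translate $b$ to $0$ and put $N=\lfloor L/2\rfloor-1$. Add real affine functions to the $g_l$, for integers $|l|\le N$, so that $g_0(0)=g_0'(0)=0$ and so that $g_l$ and $g_{l+1}$ have the same value and slope at $l+\frac12$. On the strip $|\mathrm{Im}\,\zeta|\le\pi$, let $g=g_l$ where $|\mathrm{Re}\,\zeta-l|<\frac12$, and let $g=0$ where $|\mathrm{Re}\,\zeta|>N+\frac12$.

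The function $g$ is piecewise holomorphic. Its jumps are $O(\beta)$ on the interior vertical cuts and $O(L^2)$ on the two outer cuts. On these cuts, each kernel used below is $O((1+|\zeta|)e^{-2|\mathrm{Re}\,\zeta|})$. Moving a horizontal contour therefore causes an error $O(\beta+e^{-L/2})$. We write $\simeq$ for equality up to such errors.

The function $\kappa$ is holomorphic for $|\mathrm{Im}\,\zeta|<\pi$ and satisfies $\kappa(\zeta\mp i\pi)=\kappa(\zeta)\mp\frac{i\pi}2\coth''\zeta$. Move the contour from height $\pm\pi$ to $\pm\pi/2$, use this relation, and move the $\kappa(\zeta)$ term to the real axis. This gives

$$\int\kappa(t)g(t\pm i\pi)\,dt\simeq\int\kappa(t)g(t)\,dt\mp\frac{i\pi}2\int_{\mathrm{Im}\,\zeta=\pm\pi/2}g(\zeta)\coth''\zeta\,d\zeta .$$

Between the last two lines, the only pole of $\coth''$ is at $0$, with principal part $2/\zeta^3$. Hence

$$\int\kappa(t)\big[2g(t)-g(t+i\pi)-g(t-i\pi)\big]dt\simeq\pi^2g_0''(0).$$

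Finally, $V(t)=2\int_0^\pi(\pi-y)\,\mathrm{Re}\,g_t''(t+iy)\,dy$. So $V$ is bounded, and it differs from the bracket by $O(\beta)$ for $|t|<N+\frac12$. This proves Eq. (D4). ∎

### 4. From Fisher information to load

By Lemma 3(b) at the center $0$, some component $j$ has a Hessian $B=\nabla^2\psi_j(0)$ with $B_{11}\ge1/(2m)$. Fix this $j$ and put $u=Be_1/\sqrt{B_{11}}$. Since $B$ is a bounded covariance matrix,

$$v^{\rm T}Bv\ge(u\cdot v)^2,\qquad u_1^2\ge\frac1{2m},\qquad|u|\le C .$$

Write $x=tv$ with $t=|x|$, and define

$$k=\lfloor t/r\rfloor,\qquad w=\frac{e^{3k/2}}{|u\cdot v|}\ge c .$$

We construct an estimate $\hat t$ from $(z_j,v,k)$ that lies in the cell $[kr,(k+1)r]$ and satisfies

$$\mathbb E\big[\,|\hat t-t|/w\,\big]\le C. \tag{D5}$$

If $w\ge r$ or $(k+1)r>\rho$, take the midpoint of the cell. The case $w\ge r$ contributes at most $1$ to Eq. (D5). The event that $(k+1)r>\rho$ or that $x$ is not good has probability $o(1/\theta_1)$. It contributes $o(1)$, because the error never exceeds $r\le\sqrt{\theta_1}$.

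For the remaining cells, apply Lemma 4 with $L=2\rho/r\ge2\log^2\theta_1$ and

$$g_a(\zeta)=c\,r^{-2}\psi_j(r\zeta v),$$

where $\psi_j$ belongs to the center $arv$. Lemma 3(a) and (d) give the hypotheses, with $\beta$ negligible. The error term in Lemma 4 is $o(1/\theta_1)$.

Now use the family centered at $krv$, and put $f(t')=\partial_v^2\psi_j(t'v)$. By Lemmas 3(d) and 4, any $t',t''$ in the cell satisfy

$$f(t')\ge c/w^2-o(1/\theta_1),\qquad f(t')\ge cf(t'')-o(1/\theta_1).$$

Since $1/w^2>1/r^2\ge1/\theta_1$, it follows that $\min f\ge c/w^2$ and $\max f\le C\min f$ on the cell.

In this exponential family, $v\cdot T_j$ has mean $\partial_v\psi_j(tv)$ and variance $f(t)$. Let $\hat t$ be the point of the cell whose mean is closest to the observed value of $v\cdot T_j$. Then

$$|\hat t-t|\le\frac{|v\cdot T_j-\partial_v\psi_j(tv)|}{\min f},$$

and the right side has expectation at most $\sqrt{\max f}/\min f\le Cw$. For good $x$, Lemma 3(c) shows that passing to the true law $Q_x^j$ changes the expected error by $O(re^{-cK})$. This proves Eq. (D5).

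Comparing with a Laplace density of scale $w$ centered at $\hat t$, we obtain

$$H(t\,|\,z_j,v,k)\le\mathbb E\log w+C=\tfrac32\mathbb Ek-\mathbb E\log|u\cdot v|+C .$$

Comparing with a geometric law gives $H(k)\le1+\mathbb Ek$, and $\mathbb Ek\le\sqrt{n\theta_1}/r$. Given $v$, the radius $t$ is a multiple of a $\chi_n$ variable, so $H(t|v)\ge\mathbb E\log t-C$. Since $(v,k)$ is a function of $x$,

$$\begin{aligned}
I(z_j;s)&\ge I(z_j;t\,|\,v,k)\ge H(t|v)-H(k)-H(t\,|\,z_j,v,k)\\
&\ge\mathbb E\log|u\cdot x|-C\big(1+\sqrt{\theta_1/K}\big)\\
&\ge\tfrac12\log(\theta_1/m)-C\big(1+\sqrt{\theta_1/K}\big).
\end{aligned}$$

The last step uses that $u\cdot x$ is a centered Gaussian variable with variance at least $\theta_1/(2m)$. Loads are nonnegative, and Eq. (2) gives

$$M_m(\gamma,0)\le\tfrac12\log(1+n)+\max\big\{0,\tfrac12\log(\theta_1/m)\big\}.$$

Together these inequalities prove Eq. (8). ∎
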